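# Ideal Refinement in Polynomial Time for a Fixed Number of Literals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laag and Nienhuys-Cheng repaired Shapiro's refinement operator for reduced sentences by bounding both the size and the number of literals. Their operator can produce exponentially many refinements, even with two literals. We show that a bound on the number of literals is enough, and that the exponential cost can be avoided. For every finite first order language and every fixed $m$, we give a polynomial-time operator that is proper and complete under subsumption for reduced sentences with at most $m$ literals and terms of any size. A sentence of length $n$ gets
$$O\big(n^{\,2\lfloor (m-1)^2/4\rfloor+2}\big)$$
refinements. If the language has a function symbol of arity at least two and no predicate of arity zero, then no proper and complete operator does better in the worst case. For these languages we determine the exact exponent for every finite, downward closed restriction on the numbers of literals per predicate and sign. For fixed $m$ we also obtain a polynomial-time complexity measure that grows strictly under proper subsumption, and a polynomial-time algorithm for minimal generalizations with a fixed number of sentences.

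## 1 Introduction

Shapiro's Model Inference System [13] looks for a theory by starting with very general hypotheses and weakening those that the examples refute. The weaker hypotheses are supplied by a *refinement operator*. Such an operator should be *locally finite* (a sentence has finitely many refinements, and they can be computed), *proper* (no refinement is equivalent to its parent) and *complete* (every weaker sentence can be reached). An operator with all three properties is called *ideal*. To be useful it must also be efficient.

For atoms, Reynolds [12] provides all of this. Elementary substitutions form an ideal operator with quadratically many refinements, and a simple size grows at every step. Van der Laag and Nienhuys-Cheng [14] showed that Shapiro's extension to reduced sentences is incomplete, and that Reynolds' size does not agree with subsumption between sentences. Their complete operator $\rho_r$ first adds redundant literals, a process they call inverse reduction, and then substitutes. To keep it finite they use a pair of bounds, one on the size of literals and one on their number. They point out that inverse reduction is expensive, and leave open whether it pays off against Laird's improper operator $\rho_L$ [9].

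Later results are mostly negative. Unrestricted subsumption has no ideal operator [15]. Arias and Khardon [2] found exponentially long chains and large branching among clauses of bounded size. Better operators have been obtained by weakening the ordering [5, 7]. In the direction of generalization, ten Cate and Dalmau [6] have a polynomial construction for acyclic function-free queries of fixed arity.

In this article we show that the two bounds of [14] play different roles. Once the number of literals is fixed, the bound on their size can be dropped. With function symbols the search space then becomes infinite, but it has an ideal operator that runs in polynomial time, and a size with Reynolds' property. As far as we know, no such operator was known under ordinary subsumption, even for two literals.

We also determine the cost exactly. Suppose that the language has a function symbol of arity at least two and no predicate of arity zero. Then the best worst-case number of refinements, for sentences of length at most $n$ with at most $m$ literals, is
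$$\Theta\big(n^{\,2\lfloor (m-1)^2/4\rfloor+2}\big).$$
For $m=1,2,3,4,5$ the exponents are $2,2,4,6,10$. The lower bound needs no assumption from complexity theory, and holds even for operators that pass through sentences with more than $m$ literals. The same expression gives the number of tests that deterministic top-down search needs, proper or not. Here and below, the language and the bound on the number of literals are fixed, and constants and degrees of polynomials may depend on them.

The upper bounds rest on one fact: if $l$ literals cannot be mapped into $k\geq1$ literals, then at most $l(k-1)+1$ elementary conditions on their terms already prevent it. We prove this by writing the conditions as linear equations. Discarding constraints by choosing a basis is a known technique; see Jansen and Pieterse [8].

Sect. 2 fixes the terminology, and Sect. 3 proves the fact just mentioned. The operator and the complexity measure follow in Sect. 4, and the lower bound in Sect. 5. In Sect. 6 we compare the result with $\rho_r$ and $\rho_L$. Sect. 7 turns to inference by generalization.

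## 2 Subsumption, Bounds and Ideal Operators

Let $\mathcal L$ be a first order language with finitely many predicate and function symbols. Constants count as function symbols. A *sentence* is a finite set of literals, read as their universally quantified disjunction, and $\Box$ is the empty sentence. We write $|p|$ for the number of literals of $p$. The *length* of $p$ is its number of symbol occurrences.

### 2.1 Subsumption and Reduction

We write $p\succeq q$, and say that $p$ *subsumes* $q$, if $p\theta\subseteq q$ for some substitution $\theta$. We write $p\sim q$ if this holds in both directions, and $p\succ q$ if it holds only from $p$ to $q$. A sentence is *reduced* if it is not equivalent to a proper subset of itself. Every sentence has a reduced equivalent among its subsets, unique up to the names of variables [11]. We identify reduced sentences that differ only in those names.

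A substitution is a *renaming of $p$* if it maps the variables of $p$ injectively to variables. It is *elementary* for $p$ if it has one of the forms $\{x/y\}$ and $\{x/f(y_1,\dots,y_h)\}$, where $x,y$ are different variables of $p$ and the $y_i$ are different new variables.

**Lemma 1.** [14, Lemmas 2 and 3] *Let $p$ be reduced.*

1. *If $p\theta\subseteq p$, then $\theta$ permutes the variables of $p$.*
2. *If $p\subseteq q$ and $q\succeq p$, then $q\theta=p$ for some $\theta$ that fixes the variables of $p$.*

*Proof.* If $p\theta\subseteq p$, then $p\theta=p$ because $p$ is reduced. So $\theta$ permutes the literals, and a positive power of $\theta$ fixes all literals and hence all variables of $p$. This gives 1. For 2, take such a power of a substitution that maps $q$ into $p$. □

**Lemma 2.** *If $\theta$ is not a renaming of $p$, then $p\sigma\succeq p\theta$ for some elementary $\sigma$. If $p$ is reduced, then $p\succ p\sigma$ for every elementary $\sigma$.*

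*Proof.* If $x\theta=f(t_1,\dots,t_h)$ for a variable $x$ of $p$, take $\sigma=\{x/f(y_1,\dots,y_h)\}$. Otherwise $x\theta=y\theta$ for two different variables of $p$, and we take $\sigma=\{x/y\}$. For the second claim, $p\sigma\tau\subseteq p$ would make $\sigma\tau$ a permutation of the variables, which is impossible for elementary $\sigma$. □

### 2.2 Bounds on the Number of Literals

The *type* of a literal is its predicate symbol together with its sign. We denote types by $P,P_1,P_2,\dots$. The *profile* of a sentence is the vector $a$ in which $a_P$ is its number of literals of type $P$. Profiles are compared coordinatewise.

**Definition 3.** A *bound* is a finite, downward closed set $B$ of profiles that contains a nonzero profile. A sentence *obeys* $B$ if its profile is in $B$, and $S_B$ is the set of reduced sentences that obey $B$. For $a\leq b$ in $B$, let
$$d(a,b)=1+\sum_{P:\,a_P\geq 1}(a_P-1)(b_P-a_P).$$
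The maximum of these numbers is denoted by $d(B)$.

From now on $B$ is a fixed bound, $d=d(B)$, and $m$ is the largest number of literals that $B$ allows.

*Example 1.* The usual restrictions give the following values.

| Bound | $d$ |
|---|---|
| at most $m$ literals | $1+\lfloor (m-1)^2/4\rfloor$ |
| Horn sentences with at most $k\geq1$ negative literals | $1+\lfloor (k-1)^2/4\rfloor$ |
| at most $m_P\geq1$ literals of each type $P$ | $1+\sum_P\lfloor (m_P-1)^2/4\rfloor$ |

For the first line, note that the sum in Definition 3 is at most $(j-1)(m-j)$ if $a$ counts $j\geq1$ literals. This value is attained by using a single type. The other lines follow in the same way.

For $p$ obeying $B$, we can decide $p\succeq q$ by trying the $|q|^{|p|}$ assignments of literals. Hence subsumption by such sentences, and their reduction, take polynomial time. If $p\succeq q$, the length of $p$ is at most $m$ times that of $q$.

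**Definition 4.** A *refinement operator* $\rho$ assigns to a sentence $p$ a set $\rho(p)$ of sentences subsumed by $p$. A *$\rho$-chain* is a sequence $p_0,\dots,p_h$ with $p_{i+1}\in\rho(p_i)$. The operator is

- *locally finite* if $\rho(p)$ is always finite and computable;
- *proper* if $p\succ q$ whenever $q\in\rho(p)$;
- *complete for $S$* if for all $p\succ q$ in $S$ some $\rho$-chain leads from $p$ to a sentence equivalent to $q$.

It is *ideal for $S$* if it has all three properties.

This is the strong form of completeness of [14], where chains may start at any sentence. We do not require chains to stay inside $S$, although those of our operator will.

## 3 Short Witnesses against Subsumption

### 3.1 Conditions on Lists of Literals

We describe places in a literal by paths, as is usual in term indexing [10]. Regard the type of a literal as its top symbol. A *path* is a nonempty sequence $\pi=(s_1,g_1)\cdots(s_h,g_h)$, where $s_1$ is a type, $s_2,\dots,s_h$ are function symbols, and $g_i$ is an argument number of $s_i$.

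To follow $\pi$ in a literal $L$, check that the top symbol is $s_1$, go to argument $g_1$, check that its top symbol is $s_2$, and so on. If all checks succeed, $\pi$ is a *path of $L$* and $L|\pi$ is the term reached. Otherwise $L|\pi$ is undefined. The *paths of a sentence* are those of its literals. A sentence of length $n$ has at most $n$ paths.

Some variables may be declared *frozen*. They are then treated as constants, so substitutions leave them unchanged. The other variables are *free*.

**Definition 5.** There are two kinds of *conditions* on a list $N=(N_1,\dots,N_l)$ of literals.

- The *symbol condition* $(i,\pi,s)$, where $s$ is a function symbol or a frozen variable, says that $N_i|\pi$ is defined and has top symbol $s$.
- The *equality condition* $(i,\pi,j,\pi')$ says that $N_i|\pi$ and $N_j|\pi'$ are defined and equal.

The *basic conditions* of a list $M$ are the symbol conditions that it satisfies, and the equality conditions for which $M_i|\pi$ and $M_j|\pi'$ are the same free variable.

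If $N$ satisfies a condition, then so does every instance $N\theta$.

**Lemma 6.** *Let $M$ and $N$ be lists with the same sequence of types. Then $N$ is an instance of $M$ iff $N$ satisfies all basic conditions of $M$.*

*Proof.* Necessity was just noted. Suppose that $N$ satisfies the basic conditions. By induction on the length of paths, the symbol conditions imply that every path of $M_i$ is a path of $N_i$. For a free variable $z=M_i|\pi$, put $z\theta=N_i|\pi$. By the equality conditions this does not depend on the chosen occurrence of $z$. All other symbols of $M$ are found at the same places in $N$, so $M\theta=N$. □

**Definition 7.** Let $F$ be a set of basic conditions of $M$. The *pruned list* $M^F$ is obtained as follows.

1. Keep the types, the symbols that are checked when the paths in $F$ are followed in their literals, and the symbols demanded by the symbol conditions in $F$.
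2. Replace every maximal subterm in which nothing is kept by a new variable of its own.
3. For each equality condition in $F$, identify the variables at its two ends.

The ends of a basic equality condition are occurrences of a free variable directly below kept symbols. So step 2 does put new variables there.

**Lemma 8.** *The list $M^F$ satisfies $F$, and $M$ is an instance of $M^F$. Up to the names of its new variables, $M^F$ is determined by $F$ and the types of $M$.*

*Proof.* The first claim holds by construction. For the second, send each new variable to the subterm it replaced. Variables identified in step 3 replaced the same variable of $M$. Finally, the kept symbols and their places can be read off from the types and $F$. □

Hence $M^F$ can be built without knowing $M$. Given types $P_1,\dots,P_l$ and any set $F$ of conditions, we write down the required symbols, fill the open argument places with new variables, and perform step 3. We call $F$ *consistent* for these types unless two different symbols are required at one place, or a symbol is required at an end of an equality condition. Every set of basic conditions of a list is consistent. For consistent $F$ we denote the resulting set of literals by $\langle P_1,\dots,P_l;F\rangle$.

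### 3.2 The Witness Theorem

**Theorem 9.** *Let $p$ be a sentence whose variables are frozen, and let $M=(M_1,\dots,M_l)$. Suppose that $p$ has $k_i\geq1$ literals of the type of $M_i$, and let $X$ be the set of lists of literals of $p$ with the same sequence of types as $M$. If no member of $X$ is an instance of $M$, then there is a set $F$ of basic conditions of $M$ such that*

1. *$|F|\leq 1+\sum_{i=1}^l(k_i-1)$;*
2. *every path in $F$ is a path of $p$;*
3. *no member of $X$ satisfies $F$.*

*Proof.* First suppose that some $M_i$ has a path that is not a path of $p$, and take a shortest one. Since $k_i\geq1$, it has the form $\pi(s,g)$, where $\pi$ is a path of $p$. No literal of $p$ has the symbol $s$ at $\pi$. So $F=\{(i,\pi,s)\}$ will do.

Now suppose that all paths of $M$ are paths of $p$. Let $W$ be the vector space of functions from $X$ to $\mathbb Q$ of the form
$$N\mapsto \varphi_1(N_1)+\dots+\varphi_l(N_l).$$
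It is spanned by the constant function together with, for each $i$, the indicator functions of all but one of the $k_i$ possible values of $N_i$. Therefore $\dim W\leq 1+\sum_i(k_i-1)$.

For each basic condition $c$ of $M$ we define $e_c\in W$ such that $e_c(N)=0$ iff $N$ satisfies $c$. A symbol condition concerns a single $N_i$, so we can let $e_c$ be $0$ where $c$ holds and $1$ elsewhere.

For $c=(i,\pi,j,\pi')$, number the different terms occurring in $p$, subterms included, by different positive integers. Let $\varphi(L)$ be the number of $L|\pi$, or $-1$ if this is undefined. Let $\psi(L)$ be the number of $L|\pi'$, or $-2$ if this is undefined. Put
$$e_c(N)=\varphi(N_i)-\psi(N_j).$$
This function is in $W$, also when $i=j$, and it has the required zeros.

Choose $F$ such that the $e_c$ with $c\in F$ form a basis of the span of all $e_c$. Then $|F|\leq\dim W$. If $N\in X$ satisfied $F$, every $e_c$ would vanish at $N$. By Lemma 6, $N$ would be an instance of $M$. □

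*Example 2.* In [14] it is shown that Shapiro's operator cannot get from $p=\{P(x),\neg Q(x,a)\}$ to $p\cup\{\neg Q(y,z),\neg Q(z,y)\}$. Let $M$ list the two extra literals. Here $k_1=k_2=1$, so one condition is enough. We can take the equality between the second argument of $M_1$ and the first argument of $M_2$. The pruned list is $(\neg Q(y,z),\neg Q(z,v))$.

*Example 3.* Let $p=\{R(b,a,a,a),R(b,b,b,a)\}$ and $M=(R(y,y,z,z))$. Each of the two repetitions in $M$ is matched by one literal of $p$. So two conditions are needed, which is the number the theorem allows.

## 4 A Polynomial Refinement Operator

### 4.1 The Operator $\rho_B$

Inverse reduction adds arbitrary redundant literals before it makes a proper step. By Theorem 9 it is enough to add pruned lists.

**Definition 10.** Let $p\in S_B$ have profile $a$. Then $\rho_B(p)$ consists of the reduced equivalents of the following sentences $q$.

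$\rho_B^1$: $q=p\sigma$, where $\sigma$ is elementary for $p$.

$\rho_B^2$: $q=p\cup\{L\}$, where the type of $L$ does not occur in $p$, the arguments of $L$ are different new variables, and $q$ obeys $B$.

$\rho_B^3$: $q=p\cup\langle P_1,\dots,P_l;F\rangle$, built with the variables of $p$ frozen, where

- the types $P_1,\dots,P_l$ occur in $p$, and adding them to $a$ gives a profile $b\in B$;
- $F$ is a consistent set of at most $d(a,b)$ conditions, all of whose paths are paths of $p$;
- $q$ does not subsume $p$.

**Theorem 11.** *The operator $\rho_B$ maps $S_B$ to subsets of $S_B$ and is ideal for $S_B$. If $p$ has length $n$, then $\rho_B(p)$ has $O(n^{2d})$ members, each of length $O(n)$, and it can be computed in time polynomial in $n$.*

**Lemma 12.** *Let $p\in S_B$, let $q$ obey $B$, and let $p\succ q$. Then some $r\in\rho_B(p)$ subsumes $q$.*

*Proof.* Let $p\theta\subseteq q$. If $\theta$ is not a renaming of $p$, then Lemma 2 provides $r$ through $\rho_B^1$.

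Otherwise we rename $q$ so that $p\subseteq q$. Let $M=(M_1,\dots,M_l)$ list the nonempty set $q-p$. If the type of some $M_i$ does not occur in $p$, then $\rho_B^2$ provides $r$.

In the remaining case, freeze the variables of $p$. Since $q\not\succeq p$, no list of literals of $p$ is an instance of $M$. Take $F$ from Theorem 9. If $a$ and $b$ are the profiles of $p$ and $q$, then
$$|F|\leq 1+\sum_i(k_i-1)=d(a,b).$$
Let $q'$ consist of $p$ and the literals of $M^F$. By Lemma 8, $q'\succeq q$.

Suppose that $q'\succeq p$. By Lemma 1, a substitution that fixes the variables of $p$ maps $M^F$ to a list of literals of $p$. That list satisfies $F$, contrary to the choice of $F$. So $q'$ is produced by $\rho_B^3$, and we let $r$ be its reduced equivalent. □

*Proof of Theorem 11.* All sentences in Definition 10 obey $B$, and so do their reduced equivalents. The first rule is proper by Lemma 2, the second because it adds a new type, and the third by definition.

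Let $p\succ q$ in $S_B$. By Lemma 12, a chain from $p$ whose members all subsume $q$ can be extended as long as its last member is not equivalent to $q$. Theorem 14 below gives a natural number that increases at each step and never exceeds its value at $q$. So the chain reaches $q$.

The first rule gives $O(n^2)$ sentences and the second $O(1)$. In the third there are $O(1)$ sequences of types. A condition is determined by indices at most $m$, a path of $p$, and either a second path or one of $O(n)$ symbols. So there are $O(n^2)$ conditions and $O(n^{2d})$ sets $F$. Each set keeps $O(n)$ symbols of bounded arity, so $q$ has length $O(n)$. Building, testing and reducing $q$ take polynomial time. □

### 4.2 A Strictly Monotone Complexity Measure

If an atom subsumes another, then Reynolds' size increases exactly when the subsumption is proper. Sect. 4.2 of [14] discusses the advantages that such a measure would have for sentences. For a fixed number of literals, Theorem 9 yields one.

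**Definition 13.** Let $|p|\leq m$, and let no variable be frozen. A *mark* of $p$ consists of types $P_1,\dots,P_l$, with $1\leq l\leq m$, and a set $F$ of at most $m^2-m+1$ conditions, such that some list of literals of $p$ has these types and satisfies $F$. The list may contain repetitions. We let $\mathrm{wsize}(p)$ be the number of marks of $p$.

**Theorem 14.** *For sentences with at most $m$ literals the following hold.*

1. *$p\succeq q$ iff every mark of $p$ is a mark of $q$.*
2. *If $p\succeq q$, then $\mathrm{wsize}(p)\leq\mathrm{wsize}(q)$, with equality iff $p\sim q$.*
3. *Up to renaming, only finitely many sentences have a given wsize.*
4. *$\mathrm{wsize}(p)$ is bounded by a polynomial in the length of $p$, and is computable in polynomial time.*

*Proof.* Substitutions preserve types and conditions, which gives one direction of 1. Suppose that $p\not\succeq q$, and rename so that $p$ and $q$ share no variables. If a type occurs in $p$ but not in $q$, then this type with $F=\emptyset$ is a mark of $p$ only. Otherwise apply Theorem 9 to the sentence $q$ and a list of all literals of $p$. It gives at most $1+m(m-1)$ conditions. They mention no frozen variable, since $p$ contains none. So they form a mark of $p$ that is not a mark of $q$.

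Claim 2 follows from 1. For 3, note that different occurrences of function symbols in one literal give different marks with $l=1$. So wsize bounds the length of every literal.

For 4, let $p$ have length $n$. There are $O(1)$ lists, and each satisfies $O(n^2)$ conditions. We enumerate their subsets of at most $m^2-m+1$ elements and remove duplicate marks. □

In particular, every $\rho_B$-chain that ends in $q$ has a number of steps polynomial in the length of $q$.

### 4.3 Deriving Every Sentence Once

A sentence can usually be reached along several chains. We can avoid this without storing the sentences already seen, by the method of reverse search [4].

**Corollary 15.** *For $p_0\in S_B$ there is an operator $\rho'$, with $\rho'(p)\subseteq\rho_B(p)$, such that exactly one $\rho'$-chain leads from $p_0$ to each $q\in S_B$ subsumed by $p_0$. The set $\rho'(p)$ is computable from $p_0$ and $p$ in polynomial time.*

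*Proof.* For each ordering of the literals of a reduced sentence, number the variables by first occurrence. The lexicographically first of these at most $m!$ strings is a canonical form. Order $S_B$ by these forms.

The *first chain* to $q$ starts at $p_0$ and, until it reaches $q$, moves to the first member of $\rho_B(p_i)$ that subsumes $q$. By Theorems 11 and 14 it can be computed in polynomial time.

Every initial segment $p_0,\dots,p_h$ of this chain is the first chain to $p_h$. Indeed, $p_{i+1}\succeq p_h$ for $i<h$, and an earlier member of $\rho_B(p_i)$ that subsumed $p_h$ would also subsume $q$.

Let $\rho'(p)$ contain those $q\in\rho_B(p)$ that are subsumed by $p_0$ and whose first chain ends with the step from $p$ to $q$. Then first chains are $\rho'$-chains. There are no others from $p_0$, because every sentence has at most one predecessor and $p_0$ has none. □

## 5 Optimality of $\rho_B$

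We call $\mathcal L$ *rich* if it has a function symbol $f$ of arity at least two and no predicate of arity zero. By nesting $f$ we obtain, for each $K$, a term $T(z_1,\dots,z_K)$ of length $O(K)$ whose variables are exactly $z_1,\dots,z_K$. We write $P[t_1,\dots,t_K]$ for the literal of type $P$ that has $T(t_1,\dots,t_K)$ in every argument, and call the $t_i$ its *coordinates*. Under substitution such literals behave like literals of arity $K$.

**Theorem 16.** *Let $\mathcal L$ be rich. There is a constant $c>0$ such that, for all large $n$, some $p\in S_B$ of length at most $n$ satisfies $|\rho(p)|\geq c\,n^{2d}$ for every operator $\rho$ that is proper and complete for $S_B$. The operator need not be computable, and may use sentences outside $S_B$.*

We use Plotkin's least generalization [11]: for any $q$ and $q'$ there is a sentence $g$ such that a sentence subsumes both $q$ and $q'$ iff it subsumes $g$. Suppose that $q$ and $q'$ share no variables, and consist of literals whose $K$ coordinates are variables. Then $g$ has one literal
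$$P[\langle z_1,z'_1\rangle,\dots,\langle z_K,z'_K\rangle]$$
for each pair of *parents* $P[z_1,\dots,z_K]\in q$ and $P[z'_1,\dots,z'_K]\in q'$ of equal type. Here $\langle z,z'\rangle$ is a variable reserved for the pair $z,z'$.

**Lemma 17.** *Let $\mathcal L$ be rich. For each $w\geq1$ there are $p\in S_B$ and a family of at least $w^{2d}$ sentences obeying $B$, with $p$ and all members of length $O(w)$, such that*

1. *$p$ properly subsumes every member of the family;*
2. *every sentence that subsumes two members of the family subsumes $p$.*

*Proof.* First let $d=1$. Take a type $P$ allowed by $B$, and let $p=\{P[z_1,\dots,z_{2w}]\}$. The family consists of the $w(2w-1)\geq w^2$ sentences $p\{z_u/z_v\}$ with $u<v$. The least generalization of two of them, renamed apart, has pairwise different variables as coordinates. So it is a variant of $p$.

Now let $d\geq2$, and choose $a\leq b$ in $B$ with $d(a,b)=d$. We delete the types that contribute nothing to the sum. Every remaining type $P$ has $2\leq a_P<b_P$. Let $P_1,\dots,P_l$ list each such type $b_P-a_P$ times, and put $k_i=a_{P_i}$.

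There are $d-1$ pairs $(i,c)$ with $1\leq i\leq l$ and $1\leq c<k_i$. Number them in lexicographic order as $(i_1,c_1),\dots,(i_{d-1},c_{d-1})$. Add $(i_0,c_0)=(1,0)$ and $(i_d,c_d)=(l,m)$.

*The sentence $p$.* We use $K=2dw$ coordinates, named $(h,0,u)$ and $(h,1,u)$ for $1\leq h\leq d$ and $1\leq u\leq w$. Take two variables $x_0,x_1$. For each remaining type $P$ and $0\leq e<a_P$, let $L_{P,e}$ be the literal of type $P$ that has

- at $(h,0,u)$ the variable $x_1$ if $e\geq c_{h-1}$, and $x_0$ otherwise;
- at $(h,1,u)$ the variable $x_1$ if $e\geq c_h$, and $x_0$ otherwise.

Let $p$ be the set of these literals. All of them have $x_1$ at $(1,0,1)$ and $x_0$ at $(d,1,1)$. So a substitution that maps $p$ into itself fixes both variables, and $p\in S_B$.

*The family.* Let $\alpha=(u_1,v_1,\dots,u_d,v_d)\in\{1,\dots,w\}^{2d}$. Start with literals $M_1,\dots,M_l$ of types $P_1,\dots,P_l$ whose coordinates are all different new variables. For each $h$, identify the variable at $(h,0,u_h)$ in $M_{i_{h-1}}$ with the variable at $(h,1,v_h)$ in $M_{i_h}$. We call this *link $h$*. Different links use different coordinates. Put
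$$q_\alpha=p\cup\{M_1,\dots,M_l\}.$$
This sentence obeys $B$ and is subsumed by $p$.

Consider an assignment that sends each $M_i$ to some $L_{P_i,e_i}$. For $0\leq h\leq d$, let $\beta_h$ be $1$ if $e_{i_h}\geq c_h$, and $0$ otherwise. The two ends of link $h$ receive the same variable iff $\beta_{h-1}=\beta_h$. Since $\beta_0=1$ and $\beta_d=0$, no assignment respects all links. Hence $q_\alpha\not\succeq p$, which proves 1.

On the other hand, for every $j$ some assignment respects all links except link $j$. Let $e_i$ be the number of $h$ with $1\leq h<j$ and $i_h=i$. By the lexicographic numbering, $\beta_h=1$ for $h<j$ and $\beta_h=0$ for $h\geq j$.

*Common generalizations.* Let $\alpha\neq\alpha'$, and choose $j$ with $(u_j,v_j)\neq(u'_j,v'_j)$. Rename $q_{\alpha'}$ apart as $p'\cup\{M'_1,\dots,M'_l\}$. We must show that the least generalization $g$ of $q_\alpha$ and $q_{\alpha'}$ subsumes $p$. Divide its literals into three groups:

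- those whose first parent is in $p$;
- those whose first parent is some $M_i$ and whose second parent is in $p'$;
- those with parents $M_i$ and $M'_{i'}$.

The groups share no variables, so they can be mapped separately. The first is mapped into $p$ by $\langle z,z'\rangle\mapsto z$. The second is mapped into the variant $p'$ by $\langle z,z'\rangle\mapsto z'$.

In the third group, suppose that $\langle z,z'\rangle$ occurs at two places, where a place is a literal with a coordinate. No variable occurs at the same coordinate of two different $M_i$, and likewise for the $M'_i$. So the two places have different coordinates. Then $z$ and $z'$ are both variables of links, and these links use the same two coordinates. Hence they have the same number $h$, and $(u_h,v_h)=(u'_h,v'_h)$, so $h\neq j$. The two places lie in the literals with parents $M_{i_{h-1}},M'_{i_{h-1}}$ and $M_{i_h},M'_{i_h}$.

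Thus the only repetitions in the third group are links other than link $j$, between literals with parents of the form $M_i,M'_i$. We map these literals by the assignment that respects all links except link $j$. Every other literal of the group has only unshared variables as coordinates, and can be sent to any literal of its type in $p$. This proves 2. □

Example 3 is the case $d=2$, $w=1$ of this construction, with constants in place of $x_0$ and $x_1$.

*Proof of Theorem 16.* Apply Lemma 17 with $w$ proportional to $n$. For each member $q$ of the family, a $\rho$-chain leads from $p$ to a sentence equivalent to $q$. Its first step gives $r\in\rho(p)$ with $p\succ r\succeq q$. Since $r\not\succeq p$, the sentence $r$ subsumes no other member. Hence $|\rho(p)|\geq w^{2d}$. □

The finiteness of $B$ cannot be dropped. This is essentially the nonexistence result of [15], and we include the short argument.

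**Proposition 18.** *Let $\mathcal L$ be rich, and let $B'$ be an infinite, downward closed set of profiles. Then no operator is ideal for the reduced sentences with profile in $B'$.*

*Proof.* Some type $P$ may occur any number of times. Represent an undirected edge by $\{P[x,y],P[y,x]\}$, and let $p$ be a single edge. Then $p$ properly subsumes every odd cycle. An ideal operator would give some $r\in\rho(p)$ that subsumes arbitrarily long odd cycles. In a cycle with more than $|r|$ edges, the image of $r$ misses an edge. So it lies in a path, which subsumes $p$. Thus $r\succeq p$, contradicting properness. □

## 6 Comparison with $\rho_r$ and $\rho_L$

The operator $\rho_r$ of [14] includes the following step, within its bounds: replace $p$ by an equivalent sentence, apply an elementary substitution, and keep the reduced result if it is properly subsumed by $p$.

*Example 4.* Let $\mathcal L$ be rich, and allow two literals. Take $p=\{P[x,\dots,x]\}$ with $K\geq2$ coordinates. For $A\subseteq\{2,\dots,K\}$ let
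$$p_A=p\cup\{P[z_1,t_2,\dots,t_K]\},$$
where $t_i=x$ for $i\in A$, and $t_i=z_i$ otherwise. Then $p_A\sim p$. After we substitute $f(y_1,\dots,y_h)$ for $z_1$, neither literal is an instance of the other. The results are therefore reduced and properly subsumed by $p$, and no two are variants. So $\rho_r(p)$ has at least $2^{K-1}$ members, once its bound on the size of literals admits them. By Theorem 11, $\rho_B(p)$ has $O(K^2)$ members.

Laird's operator $\rho_L$ makes few refinements per step, but it does not discard equivalent sentences. It derives all the $p_A$ from $p$. To compare proper and improper methods fairly, we count the hypotheses tested in a whole search.

Let $\Phi$ be a set of sentences that contains $\Box$ and is closed under generalization: if $r\succeq q$ and $q\in\Phi$, then $r\in\Phi$. For instance, $\Phi$ may consist of the sentences that subsume all positive examples. A *test* asks whether a sentence is in $\Phi$. A sentence $p\in\Phi\cap S_B$ is *most specific* if $p\succ q$ for no $q\in\Phi\cap S_B$.

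**Theorem 19.** *Suppose that all literals in members of $\Phi$ have length at most $n$. Then a most specific sentence can be found with $O(n^{2d})$ tests and polynomial further time. If $\mathcal L$ is rich, every deterministic algorithm needs $\Omega(n^{2d})$ tests in the worst case, even if it may test arbitrary sentences.*

**Algorithm 1** *(Top-down Search)*

```
p := the empty sentence
Repeat the following round
    While some elementary substitution σ gives pσ ∈ Φ do p := pσ
        (new variables get unused names, and no substitution
         is tested twice in one round)
    If the second or third rule of Definition 10 gives some q ∈ Φ
        then p := q
        else output p and stop
```

*Proof.* Substitutions that differ only in their new variables are counted as the same. Suppose that $\sigma$ fails for $p$, and is still applicable to a later sentence $p'$ of the round. Then $p'\sigma$ is an instance of $p\sigma$, so $\sigma$ fails again. Nothing is lost by testing it only once.

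Follow the list of the at most $m$ literals present at the start of a round. Its length never exceeds $mn$, and each successful substitution of a function symbol increases its number of function symbol occurrences. So $O(n)$ variables appear in the round, and the while-loop makes $O(n^2)$ tests.

When the loop ends, Lemma 2 shows that every $\theta$ with $p\theta\in\Phi$ is a renaming of $p$. In particular $p\theta\subseteq p$ implies $p\theta=p$, so $p\in S_B$. The round then makes $O(n^{2d})$ more tests, by the count in Theorem 11.

If there is another round, let $p'$ be the result of its while-loop. Then $p\succ p'$, say $p\theta\subseteq p'$. Since $p\theta\in\Phi$, the substitution $\theta$ is a renaming. It follows that $|p'|>|p|$, so there are at most $m+1$ rounds. At the end no member of $\rho_B(p)$ is in $\Phi$, and $p$ is most specific by Lemma 12.

For the lower bound, apply Lemma 17 with $w$ proportional to $n$. Let $\Phi$ be the set of generalizations of an unknown member $q$ of the family. The only correct output is the reduced equivalent of $q$, and different members are inequivalent. We use an adversary in the manner of Angluin [1], who answers yes to a test $r$ iff $r\succeq p$. Each answer excludes at most one member. So at least $w^{2d}-1$ tests are needed. □

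In this model, allowing improper steps does not improve the worst case by more than a constant factor.

## 7 Refinement and Generalization

The final section of [14] proposes to invert $\rho_r$ and to infer theories by generalizing positive examples. We first show that a proper inverted operator is necessarily expensive. Then we compute generalizations with $\rho_B$ instead.

### 7.1 Generalization Operators

The next observation has a close analogue for queries with repeated answer variables [6].

**Proposition 20.** *Let $\mathcal L$ be rich, and let $p=\{P[x,\dots,x]\}$ have $K$ coordinates. Let $G$ be a set of sentences that properly subsume $p$, such that every sentence with one literal that properly subsumes $p$ subsumes a member of $G$. Then the members of $G$ have at least $2^{K-1}-1$ literals together.*

*Proof.* For nonempty $A\subseteq\{2,\dots,K\}$, let $L_A$ have $y$ at the coordinates in $A$ and $x$ elsewhere. Some $r\in G$ contains an instance $L_A\theta$. Since $r\succeq p$, both $x\theta$ and $y\theta$ are variables. Since $p\not\succeq r$, they are different. So $r$ contains a variant of $L_A$, and no two of the $L_A$ are variants of each other. □

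### 7.2 Minimal Generalizations of Examples

Fix a number $t\geq1$. A *$t$-theory* is a set of at most $t$ members of $S_B$. For sets of sentences, $T\succeq E$ means that each member of $E$ is subsumed by a member of $T$. A $t$-theory $T\succeq E$ is a *minimal generalization* of $E$ if every $t$-theory $T'$ with $T\succeq T'\succeq E$ satisfies $T'\succeq T$.

Arimura, Shinohara and Otsuki [3] showed how efficient complete refinement operators lead to minimal generalizations by unions of patterns. Theorems 11 and 14 make their approach available for sentences.

**Theorem 21.** *For fixed $B$ and $t$, a minimal generalization of a finite nonempty set $E$ of sentences can be computed in polynomial time. The members of $E$ need not obey $B$.*

*Proof.* Start with $T=\{\Box\}$. In one step, choose $p\in T$ and replace $T$ by a $t$-theory
$$U\subseteq(T-\{p\})\cup\rho_B(p)$$
such that $U\succeq E$ and every member of $U$ subsumes some example. Stop when no step is possible.

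Let $n$ be the total length of $E$. All members of $T$ have length at most $mn$, so their wsize is at most some $H$ polynomial in $n$. By Theorem 11, all candidates for a step can be examined in polynomial time. A step removes $p$ and adds at most $t$ sentences of larger wsize. It therefore decreases
$$\sum_{r\in T}(t+1)^{H-\mathrm{wsize}(r)}.$$
This sum depends only on a multiset of at most $t$ integers between $0$ and $H$. So there are at most $(H+2)^t$ steps.

Suppose that the final $T$ is not minimal. Then $T\succeq T'\succeq E$ for some $t$-theory $T'$, while some $p\in T$ is subsumed by no member of $T'$. For each $q\in T'$ that subsumes an example, choose a member of $T$ that subsumes $q$. If this member is $p$, then $p\succ q$, and by Lemma 12 we can choose a member of $\rho_B(p)$ instead. The chosen sentences form a theory $U$ that allows another step, a contradiction. □

**Corollary 22.** *Let $T^*$ be an unknown nonempty $t$-theory. Extend $\mathcal L$ by infinitely many constants that hypotheses do not use, and suppose that all ground sentences subsumed by $T^*$ are presented one by one. There is a learner that always holds a $t$-theory subsuming the examples seen, updates it in time polynomial in their total length, and converges to a theory equivalent to $T^*$.*

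*Proof.* Start with the empty theory, and apply Theorem 21 whenever a new example is not subsumed. At some moment the examples include a copy of each member of $T^*$ in which the variables are replaced by different new constants. The current theory $T$ subsumes these copies, so $T\succeq T^*$. It was computed as a minimal generalization of some $E$ with $T^*\succeq E$. Hence $T^*\succeq T$, and $T$ is never changed again. □

The examples here are explained by subsumption. The corollary does not cover inference of recursive programs from the ground atoms they derive.

## 8 Conclusions

With a fixed number of literals, reduced sentences have the two properties that make atoms convenient for refinement: a polynomial-time ideal operator, and a size that detects proper steps. Neither a bound on terms nor full inverse reduction is needed. The reason is that a failure of subsumption is explained by a number of conditions that does not depend on the terms.

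For rich languages, this settles the cost of ideal refinement under every downward closed restriction on profiles. An infinite restriction admits no ideal operator. For a bound $B$, the best worst-case branching and the best number of tests in deterministic top-down search are both $\Theta(n^{2d(B)})$. The exponent grows quadratically with the number of literals of one type, so the operator is attractive mainly when predicates are seldom repeated. It remains open whether the inference method of Sect. 7 can be extended efficiently to useful classes of recursive programs.
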